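# Beyond Polyak Momentum: The Optimal Average-Case Rate for Generalized Linear Models with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On random quadratics whose spectrum fills an interval, the optimal average-case rate of first-order methods is that of Polyak momentum (PM). We determine what replaces it for ridge-regularized generalized linear models, including logistic regression. We assume Gaussian features, noisy labels and a smooth even potential, and let the dimension and sample size grow proportionally before the number of iterations. The optimal rate per round of parallel gradient queries is the sum of the squared leverage scores at the solution, divided by the dimension. No algorithm making a sublinear number of products with the data matrix does better. This rate equals the PM rate for the bulk of the Hessian spectrum if the loss is quadratic, and is *strictly faster otherwise*. A gap can persist with one gradient per iteration. For logistic regression with more features than samples and ridge parameter $\lambda$, we construct a method that needs $\operatorname{polylog}(1/\lambda)$ gradients per digit in exact arithmetic. Quadratics with the same Hessian spectrum need $\Omega(\lambda^{-1/2})$.

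## 1. Introduction

Polyak momentum (Polyak, 1964) reduces the squared error on a quadratic with spectrum in $[\ell,L]$ at the asymptotic rate
$$\beta=\Big(\frac{\sqrt L-\sqrt\ell}{\sqrt L+\sqrt\ell}\Big)^2 .$$
This rate is optimal in the worst case. Scieur and Pedregosa (2020) proved that it is also optimal on average, for every eigenvalue distribution with a positive density on $[\ell,L]$.

Their aim was to understand the success of momentum in machine learning, where objectives are rarely quadratic. The usual justification for studying quadratics is local. A convergent method eventually sees only the Hessian at the minimizer, so the quadratic with that Hessian should be at least as easy as the original problem.

> **Question.** On a typical smooth and strongly convex learning problem, is the best asymptotic rate the one that PM attains on the Hessian at the solution?

The **main contribution** of this paper is a negative answer, together with the exact optimal rate. We work with generalized linear models under assumptions (A1)–(A3) below: Gaussian features in the proportional limit, a smooth even potential, and noisy labels. The dimension always tends to infinity first.

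- When a method may query finitely many gradients in parallel, the optimal rate per round is $\rho=\lim\frac1d\sum_i h_i^2$, where the $h_i$ are the leverage scores at the solution. The lower bound covers all adaptive algorithms that make $o(d)$ products with the data matrix (Theorem 2).
- With $[\ell,L]$ the bulk of the Hessian spectrum, $\rho\le\beta$, and equality holds only for quadratic losses (Theorem 3). On quadratics with that spectrum, the same class of methods cannot beat $\beta$.
- For two losses, one of them logistic, and more features than samples, one gradient per iteration suffices to replace the square root of the condition number by a polylogarithm (Theorem 4).

The local argument fails because a method need not query near its current estimate. Gradients at distant points reweight the samples, and these reweighted problems carry information that the Hessian at the solution does not.

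### 1.1 Related work

**Average-case analysis.** Optimal methods for random quadratics were derived by Pedregosa and Scieur (2020) and Lacotte and Pilanci (2020). Later work covers normal operators (Domingo-Enrich et al., 2021) and spectra that reach zero (Cunha et al., 2022). Beyond quadratics, Benning and Döring (2026) show that gradient span methods have deterministic limits on Gaussian random functions. In the worst case, non-quadratic objectives make the heavy-ball method slower (Goujaud et al., 2025).

**Message passing.** The description of the minimizer in Lemma 1, and the contraction factor $\rho$, are familiar from approximate message passing (Bolthausen, 2014; Donoho and Montanari, 2016; Sur and Candès, 2019). Those algorithms operate on individual samples. Celentano et al. (2020) and Montanari and Wu (2024) prove that message passing is optimal among general first-order methods for *estimating a signal*. We study the speed of *computing the minimizer*, and attain the optimal speed through the gradient oracle alone.

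**Techniques.** The lower bound uses Gaussian conditioning, as in Bayati and Montanari (2011) and in matrix–vector query bounds (Braverman et al., 2020). Lemma 3 adapts the universal approximation argument of Leshno et al. (1993).

**Notation.** We write $|x|$ for the Euclidean norm on $\mathbb R^d$. On $\mathbb R^n$ we use $\|\alpha\|^2=\alpha^\top\alpha/n$, so the adjoint of $A\in\mathbb R^{n\times d}$ is $A^*=A^\top/n$. Scalar functions act entrywise. For random quantities, limits as $d\to\infty$ are in probability.

## 2. Average-Case Analysis of Generalized Linear Models

Let $A$ have rows $a_1,\dots,a_n$, and let $x^\star$ minimize
$$f(x)=\frac1n\sum_{i=1}^n\big[\varphi(a_i^\top x)-y_i\,a_i^\top x\big]+\frac\lambda2|x|^2. \tag{GLM}$$
The following assumptions hold throughout.

- **(A1)** The $a_i$ are independent $N(0,I_d)$ vectors, $d/n\to r\in(0,\infty)$, and $\lambda>0$ is fixed.
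- **(A2)** The potential $\varphi$ is even and convex. Its second derivative is bounded, Lipschitz and not identically zero.
- **(A3)** The labels are $y_i=Y(a_i^\top x^\natural,\xi_i)$, where $x^\natural\sim N(0,I_d/d)$, $\xi\sim N(0,I_n)$ and $A$ are independent. The function $Y$ is measurable, grows at most linearly and is not a.e. zero. The labels are noisy, in the sense that $\liminf_d\mathbb E\,|x^\natural-\mathbb E[x^\natural\mid A,y]|^2>0$.

**Example 1.** Ridge regression has $\varphi(u)=u^2/2$. Logistic regression has $\varphi(u)=\log(2\cosh\frac u2)$ and $y_i=\pm\frac12$.

**Remark 1.** The noise condition holds if the labels take finitely many values or contain additive Gaussian noise. In both cases the mutual information $I$ between $x^\natural$ and $(A,y)$ is $O(n)$, and the Gaussian rate–distortion bound gives an error of at least $e^{-2I/d}$.

**Definition 1.** A *first-order method* starts from finitely many independent $N(0,I_d/d)$ vectors $z_j$. In each round it evaluates $\nabla f$ at finitely many linear combinations of the $z_j$ and of earlier gradients. After $T$ rounds it outputs such a combination $x_T$. The coefficients are deterministic, and the number of queries does not depend on $d$. The method is *sequential* if it uses no $z_j$ and one gradient per round. We set
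$$\mathcal E_T=\inf_{\text{first-order methods}}\ \limsup_{d\to\infty}\ \mathbb E|x_T-x^\star|^2 .$$

**Definition 2.** A *matrix–vector algorithm* is given $y$. In each round it multiplies a batch of vectors by $A$, and then a batch of vectors by $A^\top$. Queries and output are arbitrary measurable, possibly randomized, functions of what it has seen. The total number of products is $o(d)$.

Every first-order method is a matrix–vector algorithm with the same number of rounds.

### 2.1 Tools: the limit problem and its Hessian

Let $\mathcal X_0$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$, where $e_0$ stands for $x^\natural$ and $e_j$ for $z_j$. We use an $L^2$ space of random variables $\mathcal L$, the Hilbert space $\mathcal X=\mathcal X_0\oplus\mathcal L$, and a linear isometry $G:\mathcal X\to\mathcal L$. The variables $Gx$ are jointly Gaussian and centered, and are independent of a standard Gaussian $\xi\in\mathcal L$.

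To construct these objects, start with $\xi$ and with $G$ on $\mathcal X_0$. Let $\mathcal L_0$ be the $L^2$ space they generate, and extend $G$ to $\mathcal X_0\oplus\mathcal L_0$ with independent Gaussians. Repeat, and take closures. Now define
$$\Lambda\alpha=(0,\sqrt r\,\alpha),\qquad \mathsf A=G+\Lambda^*,\qquad S=Ge_0,\qquad y=Y(S,\xi).$$
Since orthogonal vectors give independent Gaussians,
$$\alpha\text{ is a function of }\xi,Gx_1,\dots,Gx_k\quad\Longrightarrow\quad G^*\alpha\in\operatorname{span}(x_1,\dots,x_k). \tag{1}$$

**Theorem 1** (Yang, 2020, Master Theorem, rectangular case). *Fix a finite computation that starts from $x^\natural,z_j,\xi$. It may use products with $A$ and $A^*$, linear combinations in $\mathbb R^d$, and polynomially bounded entrywise maps of vectors in $\mathbb R^n$. Then its inner products in $\mathbb R^d$, and its empirical averages of polynomially bounded functions in $\mathbb R^n$, converge to those of the same computation performed with $\mathsf A$ and $\mathsf A^*$.*

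In Yang's notation, $Gx$ and $\Lambda\alpha$ are the Gaussian parts $\hat Z$ of the two products, and $\Lambda^*x$ and $G^*\alpha$ are the corrections $\dot Z$.

The limit objective is $F(x)=\mathbb E[\varphi(\mathsf Ax)-y\,\mathsf Ax]+\frac\lambda2|x|^2$, with minimizer $\bar x$. Gradient descent converges at a dimension-free rate on $F$ and, with probability tending to one, on $f$. Hence, if a method has coefficients independent of $d$ and outputs $x$ on $F$, its error on $f$ tends to $|x-\bar x|^2$. Expectations converge too, because all norms are bounded by polynomials in $\|A\|_{\rm op}/\sqrt n$, $\|y\|$ and $|z_j|$.

**Lemma 1.** *Let $Z$ be a standard Gaussian independent of $(S,\xi)$. There exist $m\in\mathbb R$ and $s,b>0$ such that, with $g=\varphi'\circ(\mathrm{id}+b\varphi')^{-1}$, $\omega=mS+sZ+by$ and $\gamma=b/r$,*
$$\lambda m=\mathbb E[S(y-g(\omega))],\qquad s^2=\gamma^2r\,\mathbb E(y-g(\omega))^2,\qquad \lambda+\mathbb Eg'(\omega)=1/\gamma. \tag{2}$$
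*The number $\rho=\gamma^2r\,\mathbb Eg'(\omega)^2$ satisfies $0<\rho<\min(1,1/r)$. Moreover $|\bar x-me_0|=s$ and*
$$\bar x=me_0+\gamma\Lambda(y-\bar\alpha),\qquad\text{where }\ \bar\alpha=g(\bar\omega),\quad\bar\omega=G\bar x+by. \tag{3}$$

*Proof.* We obtain (2) from a convex program, in the spirit of Bellec and Koriyama (2023). Minimize $\mathbb E[\varphi(u)-yu]+\frac\lambda2(m^2+s^2)$ over $u=mS+sZ+v$, where $v\in L^2(S,Z,\xi)$ and $\|v\|\le\sqrt r s$. The program is convex and coercive, so it has a solution. Put $\alpha=\varphi'(u)$.

If $\alpha=y$, scaling the solution down shows that $m=s=0$. Then $y=\varphi'(0)=0$, which is excluded. Optimality in $v$ therefore gives $v=\sqrt r s\,(y-\alpha)/\|y-\alpha\|$. Moving $s$ and $v$ together along this direction gives the derivative
$$\lambda s-\mathbb E[Z(y-\alpha)]-\sqrt r\,\|y-\alpha\| .$$
It is negative if $s=0$, so $s>0$ and it vanishes.

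Set $b=\sqrt r s/\|y-\alpha\|$. Then $u+b\varphi'(u)=\omega$, so $\alpha=g(\omega)$ and the second equation holds. Gaussian integration by parts turns the vanishing derivative into the third equation. Optimality in $m$ is the first. The bounds on $\rho$ follow from $0\le bg'<1$, $g'\not\equiv0$ and the third equation.

Next consider the sphere $\{me_0+v:\ v\perp e_0,\ |v|=s\}$. By (2) it is preserved by $\mathcal Tx=me_0+\gamma\Lambda(y-g(Gx+by))$. For standard Gaussians $Z,Z'$ with correlation $t$, the Hermite expansion and $1-t^k\le k(1-t)$ give $\mathbb E(\psi(Z)-\psi(Z'))^2\le\mathbb E\psi'(Z)^2\,\mathbb E(Z-Z')^2$. Applying this conditionally on $(S,\xi)$ yields
$$|\mathcal Tx-\mathcal Tx'|^2\le\rho\,|x-x'|^2. \tag{4}$$
So $\mathcal T$ has a fixed point $\bar x$, which satisfies (3).

It remains to check that this point minimizes $F$. We have $\mathsf A\bar x=\bar\omega-b\bar\alpha$, hence $\varphi'(\mathsf A\bar x)=\bar\alpha$. By (1), (2) and integration by parts, $G^*(y-\bar\alpha)=\lambda me_0-\mathbb Eg'(\omega)\,(\bar x-me_0)$. Therefore
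$$\nabla F(\bar x)=\big(\lambda+\mathbb Eg'(\omega)-1/\gamma\big)(\bar x-me_0)=0.\qquad\square \tag{5}$$

Let $H=\nabla^2f(x^\star)$. The *leverage scores* are $h_i=\frac1n\varphi''(a_i^\top x^\star)\,a_i^\top H^{-1}a_i$. Put $D=\varphi''(\mathsf A\bar x)$, so that $g'(\bar\omega)=D/(1+bD)$.

**Lemma 2.** *We have $\frac1d\sum_ih_i^2\to\rho$. The spectral distribution of $H$ converges to a law $\mu$ that consists of a positive density on an interval $(\ell,L)$, with $\ell\ge\lambda$, and possibly an atom at $\lambda$. If $r>1$ and $\inf\varphi''=0$, then $\ell=\lambda$ and $L\ge\lambda+r\sup\varphi''$.*

*Proof.* First replace $x^\star$ by the $k$-th iterate of gradient descent. The weights $\varphi''(Ax_k)$ are determined by $O(k)$ products. Conditionally on these products, $A$ differs by a matrix of rank $O(k)$ from a Gaussian matrix independent of the weights. Such a perturbation affects neither limit.

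For independent weights, the spectral limit is given by Silverstein and Bai (1995). The Sherman–Morrison formula gives $h_i=b'D_i/(1+b'D_i)+o(1)$, where $D_i$ is the $i$-th weight and $b'=\frac1n\operatorname{tr}H^{-1}$.

Now let $k\to\infty$. The matrix $\operatorname{diag}(D_i)^{1/2}A/\sqrt n$ converges in normalized Frobenius norm. Both $H$ and the hat matrix, whose diagonal is $(h_i)$, are Lipschitz functions of it in that norm. We conclude that $b(z)=r\int(t-z)^{-1}d\mu(t)$ solves
$$z=\lambda-\frac r{b(z)}+\mathbb E\frac D{1+b(z)D}.$$
At $z=0$ this equation has a unique positive solution, so $b(0)=b$ by (2). This proves the first claim.

In the variable $w(z)=-1/b(z)$, the equation reads $z=\mathcal Z(w(z))$, where
$$\mathcal Z(w)=\lambda+\mathbb ED+rw+\mathbb E\frac{D^2}{w-D}.$$
Put $\chi(w)=\mathbb E[D^2/|w-D|^2]$, so that $\operatorname{Im}\mathcal Z(w)=(r-\chi(w))\operatorname{Im}w$. Biane (1997, Lemmas 2–4) proves the following for maps of this form. The map $\mathcal Z$ is conformal from $\Omega=\{\operatorname{Im}w>0,\ \chi(w)<r\}$ onto the upper half-plane and extends to a homeomorphism of the closures. The boundary of $\Omega$ is a continuous graph, which lies strictly above the real axis exactly over $\mathcal I=\{p\in\mathbb R:\chi(p)>r\}$. In particular $w(\cdot)=\mathcal Z^{-1}$.

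The variable $\mathsf A\bar x$ has a positive continuous density and $\varphi''$ is Lipschitz. Thus $\chi=\infty$ at every nonzero value of $\varphi''$. On each side of the range of $\varphi''$, the function $\chi$ decreases to zero. So $\mathcal I$ is a bounded interval whose closure contains that range.

Let $(\ell,L)$ be the image under $\mathcal Z$ of the graph over $\mathcal I$. By Stieltjes inversion, $\mu$ has density $\operatorname{Im}w/(\pi r|w|^2)$, which is positive exactly on $(\ell,L)$. A singular part can only occur where $w=0$, that is, at $\mathcal Z(0)=\lambda$. Since $H\succeq\lambda I$, we have $\ell\ge\lambda$.

If $r>1$ and $\inf\varphi''=0$, then $\chi(0)\le1<r$. Hence $\mathcal I=(0,p)$ with $p\ge\sup\varphi''$. This gives $\ell=\mathcal Z(0)=\lambda$ and $L=\mathcal Z(p)\ge\lambda+rp$. $\square$

### 2.2 The quadratic benchmark

From now on $\beta$ is the PM rate for the interval $[\ell,L]$ of Lemma 2. Consider the quadratic with Hessian $H$ and an independent minimizer $x^\circ\sim N(0,I_d/d)$. After $T$ rounds, a first-order method satisfies
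$$x_T-x^\circ=-P(H)x^\circ+\sum_jQ_j(H)z_j,\qquad \deg P\le T,\quad P(0)=1,$$
for some polynomials $P,Q_j$. The $z_j$ can only increase the expected error, so parallel queries do not help. The optimal limiting error is $\min_P\int P^2d\mu$.

The $T$-th root of this minimum tends to $\beta$ (Scieur and Pedregosa, 2020; see also Stahl and Totik, 1992). A possible atom is removed by one step of size $1/\lambda$ and does not change the rate.

## 3. Leverage Scores Set the Speed Limit

> **Theorem 2 (Main result).** *Assume (A1)–(A3), and let $\rho=\lim_d\frac1d\sum_ih_i^2$.*
>
> *(a) There is $c>0$ such that, for every $T$, every $T$-round matrix–vector algorithm satisfies $\liminf_d\mathbb E|x_T-x^\star|^2\ge c\rho^T$.*
>
> *(b) First-order methods attain this rate: $\lim_{T\to\infty}\mathcal E_T^{1/T}=\rho$.*

The proof has four steps.

- Step 0 reproduces the structure $\mathsf A=G+\Lambda^*$ in finite dimension, along the queries of an arbitrary algorithm.
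- Step 1 deduces the lower bound.
- Step 2 shows that the gradients of a non-quadratic loss emulate every odd Lipschitz operation on the samples.
- Step 3 uses these operations to attain the rate.

**Step 0: Decomposing the data along the queries.** Fix an algorithm and reveal $x^\natural$ and $\xi$ to it. By Gram–Schmidt and padding, we may assume that its queries $v_i\in\mathbb R^d$ and $u_j\in\mathbb R^n$ are orthonormal for the Euclidean products and that the batch sizes are deterministic. We may also assume that the first query is $v_1=x^\natural/|x^\natural|$.

Let $V_t$ and $U_t$ be the spans of the queries made up to round $t+1$. They are chosen in the order $V_0,U_0,V_1,\dots,U_{T-1}$. Put $U_{-1}=\{0\}$, and append the output as a query to obtain $V_T$. Step 1 appends a bounded number of further queries. Call the final spans $V$ and $U$.

Given the past, the block of $A$ between the orthogonal complements of the queried spans is standard Gaussian. Take the component of $Av_i$ orthogonal to the earlier $u_j$, and fill in the missing components with fresh Gaussians. This gives a vector $p_i\sim N(0,I_n)$ independent of the past. Define $q_j\sim N(0,I_d)$ from $A^\top u_j$ in the same way, and set
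$$G_d=\sum_ip_iv_i^\top,\qquad \Lambda_d=\frac1n\sum_jq_ju_j^\top .$$
Three facts hold, the first two in operator norm.

- **(F1)** $A=G_d+\Lambda_d^*+o(1)$ on $V$, and $A^*=G_d^*+\Lambda_d+o(1)$ on $U$.
- **(F2)** $\Lambda_d^*\Lambda_d=rI+o(1)$ on $U$. Up to $o(1)$, $\Lambda_d$ maps $U\cap U_t^\perp$ into $V_{t+1}^\perp$, for $-1\le t<T$.
- **(F3)** Take a product of two fixed Lipschitz functions of $(y,G_dx_1,\dots,G_dx_k)$ and of a bounded real parameter. Its empirical average is within $o(1)$ of the corresponding expectation in the limit model, computed with the Gram matrix of $x^\natural,x_1,\dots,x_k$. This is uniform over the parameter and over bounded $x_1,\dots,x_k\in V$.

Without the filled-in components, (F1) and the second part of (F2) are exact identities. Those components form two staircase matrices of size $o(d)$ with independent Gaussian entries, so their norms are $o(\sqrt d)$. The first part of (F2) is the usual bound on the singular values of a $d\times o(d)$ Gaussian matrix.

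For (F3), fix the coordinates of the $x_i$ in the basis $(v_i)$. By Bernstein's inequality, a deviation of size $\varepsilon$ has probability at most $2e^{-c\varepsilon^2n}$. An $\varepsilon$-net of the coordinates has $e^{o(d)}$ points. The averages are Lipschitz in the coordinates, since $G_d$ is bounded with probability tending to one. A union bound concludes.

**Step 1: The lower bound.** After the algorithm stops, run the iteration of Lemma 1. Start from $x^0=mx^\natural+sz$, with $z\sim N(0,I_d/d)$ fresh, and set
$$\alpha^k=g(G_dx^k+by),\qquad x^{k+1}=mx^\natural+\gamma\Lambda_d(y-\alpha^k).$$
Each $x^k$ and each $y-\alpha^k$ is appended to the queries before it is used.

By (F1)–(F3), the computations (4) and (5) hold up to $o(1)$. So $|x^{k+1}-x^k|$ and $|\nabla f(x^{k+1})|$ are at most $C\rho^{k/2}+o(1)$. By strong convexity, the same bound holds for $|x^k-x^\star|$. Below, $\gtrsim$ ignores errors that vanish when $d\to\infty$ and then $k\to\infty$.

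Write $x=x^k$, $\alpha=\alpha^k$ and $\delta_t=\operatorname{dist}(x,V_t)^2$. Note that $\delta_t\le s^2+o(1)$. Let $\nu_t$ be the component of $y-\alpha$ orthogonal to $U_t$. By (F2), the vector $\Lambda_d\nu_t$ is nearly orthogonal to $V_{t+1}$. It has squared norm $r\|\nu_t\|^2+o(1)$, and its inner product with $x^{k+1}$ is $\gamma r\|\nu_t\|^2+o(1)$. Hence
$$\delta_{t+1}\gtrsim\gamma^2r\|\nu_t\|^2,\qquad\text{and in particular }\ \delta_0\gtrsim s^2. \tag{6}$$

To bound $\|\nu_t\|$, let $P_t$ project onto $V_t$ and put $\hat\alpha=\mathbb E_Z\,g(G_dP_tx+\sqrt{\delta_t}\,Z+by)$. Fix the coordinates of $x$, and condition on everything up to the choice of $U_t$. The entries of $\alpha-\hat\alpha$ are then independent, centered and uniformly sub-Gaussian. The net argument of Step 0 shows that $\alpha-\hat\alpha$ is nearly orthogonal to $U_t$ and to $y-\hat\alpha$, uniformly in $x$. Testing $\nu_t$ against it gives $\|\nu_t\|\gtrsim\|\alpha-\hat\alpha\|$.

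With (F3) and (6), we obtain $\delta_{t+1}\gtrsim\Psi(\min(\delta_t,s^2))$, where
$$\Psi(\delta)=\gamma^2r\;\mathbb E\operatorname{Var}_{Z'}\,g\big(mS+\sqrt{s^2-\delta}\,Z+\sqrt\delta\,Z'+by\big)$$
and $Z'$ is another independent standard Gaussian. The function $\Psi$ is continuous and nondecreasing, and it is positive for $\delta>0$. The output lies in $V_T$, so its limiting expected error is at least the $T$-th iterate $\Psi^{\circ T}(s^2)$.

Finally, $(\mathbb E\psi'(Z'))^2\le\operatorname{Var}\psi(Z')\le\mathbb E\psi'(Z')^2$ and $g'$ is Lipschitz. Therefore
$$\rho\delta-C\delta^2\le\Psi(\delta)\le\rho\delta .$$
The iterates of $\Psi$ are thus positive and summable, and $\rho^{-T}\Psi^{\circ T}(s^2)$ has a positive limit. This proves (a).

**Step 2: What gradients can compute.** We now work in the limit model, and redefine $V_t$ accordingly. Let $V_0$ be the closed span of $e_1,e_2,\dots$, and set
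$$\mathsf c=-\nabla F(0)=\Lambda y+\mathbb E[Sy]\,e_0,$$
$$O_t=\overline{\operatorname{span}}\{\varphi'(\mathsf Ax):x\in V_t\},\qquad V_{t+1}=\overline{V_t+\mathbb R\mathsf c+\mathsf A^*O_t}.$$
Since $\nabla F(x)=\lambda x+\mathsf A^*\varphi'(\mathsf Ax)-\mathsf c$ is continuous, the outputs of $t$-round methods are dense in $V_t$. Hence
$$\mathcal E_t\le\operatorname{dist}(\bar x,V_t)^2. \tag{7}$$
Also $e_0\notin\overline{\bigcup_tV_t}$. Otherwise a first-order method would estimate $x^\natural$ arbitrarily well, contradicting (A3).

**Lemma 3.** *We have $\mathsf AV_t\subset O_t$, and $g(\alpha)\in O_t$ for every $\alpha\in O_t$.*

*Proof.* If $\varphi$ is quadratic, then $\varphi'$ and $g$ are linear and the claim is clear. Otherwise, let $x_1,\dots,x_k$ be outputs of $t$-round methods, and put $X=(\mathsf Ax_1,\dots,\mathsf Ax_k)$. By density, it suffices to show that $\psi(X)\in O_t$ for every odd Lipschitz $\psi$.

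The vector $X$ is sub-Gaussian, and it is independent of the variables $Ge_j$ for the unused $e_j$. Let $\varphi_\tau(u)=\mathbb E\varphi(u+\sqrt\tau Z)$. For $v\in\mathbb R^k$, averaging $\varphi'(v^\top X+\sqrt\tau\,Ge_j)$ over the unused $j$ shows that $\varphi_\tau'(v^\top X)\in O_t$. Differentiating $\varepsilon\mapsto\varphi_\tau'(\varepsilon v^\top X)$ in $L^2$ at zero gives
$$\varphi_\tau^{(p+1)}(0)\,(v^\top X)^p\in O_t .$$

Suppose that for some odd $p$ this coefficient vanished for all $\tau>0$. By the heat equation, all higher even derivatives of $\varphi_\tau$ would vanish at zero as well. The even entire function $\varphi_\tau$ would be a polynomial with bounded second derivative, which forces $\varphi$ to be quadratic.

So $O_t$ contains all odd polynomials in $X$. Polynomials are dense in $L^2$ of the symmetrized law of $X$, because that law is sub-Gaussian. Taking odd parts, $\psi(X)$ is a limit of odd polynomials. $\square$

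**Step 3: The upper bound.** A method sees neither $y$ nor $e_0$, so it cannot apply the map $\mathcal T$ directly. We instead fix the coefficient of $\Lambda y$ at the value $\gamma$ required by (3), and optimize over everything else. Put
$$W_t=V_t\cap(\mathcal X_0\oplus\Lambda O_{t-1}),\qquad W_\infty=\overline{\textstyle\bigcup_tW_t},\qquad \bar w=\bar x-\gamma\mathsf c .$$

**Lemma 4.** $\bar w\in W_\infty$.

*Proof.* Run gradient descent from zero on $F_\varepsilon=F-\varepsilon\langle e_1,\cdot\rangle$. Its iterates satisfy $x_k\in V_k$. We claim that
$$x_k\in\operatorname{span}\{e_0,\ \varepsilon e_1+\Lambda y,\ \Lambda\varphi'(\mathsf Ax_j):j<k\}.$$
If this holds up to $k$, then $\mathsf Ax_k$ is a function of $\xi,S,Gx_0,\dots,Gx_k$, and (1) gives the claim for $k+1$. It follows that $x_k-\varepsilon^{-1}\langle e_1,x_k\rangle\mathsf c\in W_k$. The minimizer $\bar x_\varepsilon$ of $F_\varepsilon$ therefore satisfies
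$$\bar x_\varepsilon-\varepsilon^{-1}\langle e_1,\bar x_\varepsilon\rangle\,\mathsf c\in W_\infty. \tag{8}$$

For $v\perp e_0,\bar x$, the variable $Gv$ is independent of $(\bar\omega,y)$. So the map $v\mapsto\gamma e_1-\gamma\Lambda(g'(\bar\omega)Gv)$ preserves $\{e_0,\bar x\}^\perp$ and contracts it by the factor $\sqrt\rho$. Its fixed point $v$ has $\langle e_1,v\rangle=\gamma$ and $D\,\mathsf Av=g'(\bar\omega)Gv$. By (2),
$$\lambda v+\mathsf A^*(D\,\mathsf Av)=(\lambda+\mathbb Eg'(\omega))\,v+e_1-v/\gamma=e_1 .$$
Dominated convergence now gives $\nabla F_\varepsilon(\bar x+\varepsilon v)=o(\varepsilon)$, and strong convexity gives $\bar x_\varepsilon=\bar x+\varepsilon v+o(\varepsilon)$. Since $\bar x\perp e_1$, letting $\varepsilon\to0$ in (8) proves the lemma. $\square$

Let $\Pi_t$ project onto $W_t$ and put $\Delta_t=\bar w-\Pi_t\bar w$. Lemma 4 shows that $\Delta_t\to0$. It also shows that, for every fixed $v$,
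$$\langle\Delta_t,v\rangle=\langle\Delta_t,(\Pi_\infty-\Pi_t)v\rangle=o(|\Delta_t|)\qquad\text{as }t\to\infty. \tag{9}$$

Consider $x=\bar x-\Delta_t\in\gamma\mathsf c+W_t$. By the definition of $W_t$, we have $\mathsf Ax-(Gx+by)\in O_{t-1}$. Lemma 3 then gives $\alpha=g(Gx+by)\in O_t$. By (1), $\mathsf A^*\alpha-\Lambda\alpha\in\operatorname{span}(x,e_0)$, and therefore $\Lambda\alpha\in W_{t+1}+\mathbb Re_0$.

On the other hand, (3) says that $\bar w+\gamma\Lambda\bar\alpha\in\mathbb Re_0$. Hence
$$\operatorname{dist}(\bar w,W_{t+1}+\mathbb Re_0)^2\le\gamma^2r\,\mathbb E\big(g(\bar\omega)-g(\bar\omega-G\Delta_t)\big)^2=(\rho+o(1))\,|\Delta_t|^2 .$$
For the last equality, linearize $g$, with an $L^2$ error of $O(|\Delta_t|^2)$. By (9), the component of $\Delta_t$ in $\operatorname{span}(e_0,\bar x)$ is negligible. The remaining component gives a Gaussian independent of $\bar\omega$.

The left side equals
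$$|\Delta_{t+1}|^2-\frac{\langle\Delta_{t+1},e_0\rangle^2}{\operatorname{dist}(e_0,W_{t+1})^2}.$$
This is $(1-o(1))|\Delta_{t+1}|^2$, by (9) and because $e_0\notin W_\infty$. Thus $|\Delta_{t+1}|^2\le(\rho+o(1))|\Delta_t|^2$. By (7), $\mathcal E_t\le|\Delta_t|^2$. Together with (a), this proves (b). $\square$

## 4. Comparison with the Rate of Polyak Momentum

The rate $\rho$ is an average over the samples, while $\beta$ depends on the edges of a spectrum. The Schwarz lemma relates the two.

**Theorem 3.** *Under (A1)–(A3), $\rho\le\beta$, with equality if and only if $\varphi$ is quadratic.*

*Proof.* We use the notation of the proof of Lemma 2. By reflection, $w(z)$ is holomorphic on $\mathbb C\setminus[\ell,L]$. There it satisfies $\chi(w)\le r$ and avoids $\overline{\mathcal I}$, which contains the range of $D$. Hence
$$\Theta(z)=\frac1{\sqrt r}\,\frac D{D-w(z)}$$
is a holomorphic map from $\widehat{\mathbb C}\setminus[\ell,L]$ into the closed unit ball of complex $L^2$. It vanishes at infinity. Since $w(0)=-1/b$, we have $\|\Theta(0)\|^2=\rho$.

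Let $\zeta$ map the same domain conformally onto the unit disk, with $\zeta(\infty)=0$. This is the inverse Joukowski map, and $|\zeta(0)|^2=\beta$. The maximum principle gives $\|\Theta/\zeta\|\le1$, so $\rho\le\beta$.

If equality holds, the norm of $\Theta/\zeta$ has an interior maximum. A holomorphic map into a Hilbert space with this property is constant. So the variables $D/(D-w)$ for different values of $w$ are proportional, which forces $D$ to be constant on $\{D>0\}$. As $\varphi''$ is continuous and $\mathsf A\bar x$ has full support, $\varphi''$ is constant.

Conversely, if $D$ is constant, then $w$ maps the domain onto $\{|w-D|>D/\sqrt r\}\cup\{\infty\}$. So $\Theta$ is itself a conformal map onto the disk, and $|\Theta|=|\zeta|$. $\square$

**Example 2.** For logistic regression with $r>1$, Lemma 1 gives $\rho<1/r$ for every $\lambda$. Lemma 2 gives $L/\ell\ge r/(4\lambda)$, so $\beta\to1$ as $\lambda\to0$. The ratio between the two numbers of rounds is unbounded.

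## 5. One Gradient per Iteration

Theorem 2 places no bound on the size of a batch. We now show that a large gap remains when every gradient is counted.

**Theorem 4.** *Assume (A1)–(A3) and $r>1$, and suppose that $\kappa=1+\sup\varphi''/\lambda$ is at least $2$. Let $\varphi$ be either*

*(i) the smoothed $|u|^{3/2}$ potential given by $\varphi''(u)=\min(\Gamma,|u|^{-1/2})$ for some $\Gamma>0$, or*

*(ii) the logistic potential.*

*Then there is a sequential first-order method such that, for every $T$,*
$$\limsup_{d\to\infty}\mathbb E|x_T-x^\star|^2\le\frac C{\lambda^2}\exp\Big(-\frac{cT}{(\log\kappa)^p}\Big).$$
*Here $p=1$ in case (i), $p$ is an absolute constant in case (ii), and $C,c>0$ depend only on $r$ and $Y$. In both cases the quadratic benchmark has rate $\beta\ge1-4/\sqrt\kappa$.*

*Proof.* The bound on $\beta$ follows from $L/\ell\ge\kappa$, which is given by Lemma 2. The method is a Peaceman–Rachford iteration (Lions and Mercier, 1979) whose proximal map is assembled from gradients.

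**Available operations.** With probability tending to one, the spectrum of $K=AA^\top/n$ lies in a compact subinterval of $(0,\infty)$ that depends only on $r$. We work on this event. Polynomial bounds on the iterates make its complement negligible in expectation.

Represent $u\in\mathbb R^n$ by the unique $x$ in the range of $A^\top$ with $Ax=u$. The norms $|x|$ and $\|u\|$ are comparable. The vector $\nabla f(x)-\nabla f(0)-\lambda x$ represents $K\varphi'(u)$, and $\nabla f(x)/\lambda$ represents
$$R(u)=u+K(\varphi'(u)-y)/\lambda .$$
Also $nK\varphi'(u/n)/\varphi''(0)=Ku+o(1)$ for bounded $\|u\|$. So each of $K\varphi'(u)$, $R(u)$ and $Ku$ costs one gradient. For fixed $T$ the $o(1)$ errors vanish in the limit, and we ignore them.

**The ideal iteration.** Let $\Phi=\mathrm{id}+\varphi'/\lambda$, so that $1\le\Phi'\le\kappa$. Let $\eta>0$ be small, depending only on $r$. Suppose that $J:\mathbb R\to\mathbb R$ is odd and
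$$\sup|(\Phi\circ J)'-1|\le\eta. \tag{10}$$
With $e=\Phi\circ J-\mathrm{id}$, we have the identity
$$\omega-2(I+K)^{-1}R(J(\omega))=\frac{I-K}{I+K}\big(\omega-2J(\omega)\big)-\frac{2K}{I+K}\big(e(\omega)-y/\lambda\big).$$
The first matrix on the right has norm at most some $q=q(r)<1$, and $0<J'\le1+\eta$. So this map of $\omega\in\mathbb R^n$ contracts by the factor $q+4\eta$. Its fixed point satisfies $J(\omega^\star)=Ax^\star$ and $\|\omega^\star\|\le C\|y\|/\lambda$.

**Implementation.** Suppose that $J(\omega)=v_M$ is computed by a circuit
$$v_0=\omega,\qquad v_j=\psi_j(v_0,\dots,v_{j-1}),\qquad j=1,\dots,M .$$
Each gate $\psi_j$ is a linear form plus a linear combination of terms $\varphi'(\text{linear form})$. Let $N$ be the total number of such terms. Let $B\ge2$ bound, for each gate, the sum of the sup norms of its partial derivatives.

Choose polynomials with $\|I-P_1(K)K\|\le\varepsilon_0=\eta/(5\kappa(2B)^{2M})$ and $\|P_2(K)-(I+K)^{-1}\|\le\eta$. Their degrees are $O(M\log B+\log\kappa)$ and $O(1)$. Starting from zero vectors, repeat
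$$v_j^+=v_j+P_1(K)\big[K\psi_j(\omega,v_1^+,\dots,v_{j-1}^+)-Kv_j\big]\quad(j=1,\dots,M),$$
$$\omega^+=\omega-2P_2(K)R(v_M^+).$$
One pass costs $O(N+M^2\log B+M\log\kappa)$ gradients.

Let $v_j^\star$ be the exact values of the circuit at $\omega^\star$, and put $E_k=(\frac{1+q}2)^k\|\omega^\star\|$. We claim that after $k$ passes
$$\|\omega-\omega^\star\|\le E_k,\qquad \max_j\|v_j-v_j^\star\|\le4B^ME_k .$$
This holds for $k=0$. Assume it for $k$, and let $\epsilon_j$ be the largest distance between $v_1^+,\dots,v_j^+$ and the exact values of the circuit at $\omega$. Then $\epsilon_j\le2B\epsilon_{j-1}+5\varepsilon_0B^ME_k$, so $\epsilon_M\le\eta E_k/\kappa$.

It follows that $\|v_j^+-v_j^\star\|\le2B^ME_k\le4B^ME_{k+1}$. The map $R$ is $C\kappa$-Lipschitz and $R\circ J$ is $C$-Lipschitz. Hence $\|\omega^+-\omega^\star\|\le(q+C\eta)E_k\le E_{k+1}$, which proves the claim. We output the point that represents $v_M^+$, whose error is $O(E_k)$.

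It remains to build small circuits that satisfy (10). Put $J_0=\Phi^{-1}$.

**Circuit for (i).** In the variable $t=|\omega|^{-1/2}$, the derivative of $\omega\mapsto\varphi'(\tau\omega)$ is $\sqrt\tau\min(\Gamma\sqrt\tau,t)$. So a single gate with $N$ terms can have as its derivative any continuous, piecewise linear, eventually constant function of $t$ with $N$ knots.

As a function of $t$, the derivative $J_0'$ decreases from $1$ to $1/\kappa$ and then stays constant. Interpolate it linearly, placing a knot each time it drops by the factor $1+\eta/2$ and a last knot where it reaches $1/\kappa$. The ratios $J'/J_0'$ and $J/J_0$ then lie within a factor $1+\eta/2$ of one. The ratio $\Phi'(J)/\Phi'(J_0)$ lies within the square root of that factor. This gives (10) with $M=1$, $B=2$ and $N=O(\log\kappa)$.

**Circuit for (ii).** Here $\Phi(u)=u+2(\kappa-1)\tanh(u/2)$ and $|\Phi''|\le\kappa$. It suffices to approximate $J_0$ within $\eta/(2\kappa)$ in $C^1(\mathbb R)$.

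We first reduce to bounded inputs. Let $\tilde\omega=Q\tanh(\omega/Q)$, where $Q$ is a large fixed power of $\kappa/\eta$. For $|\omega|\le\sqrt Q$, this map is within $O(Q^{-1/2})$ of the identity in $C^1$. For $|\omega|\ge\sqrt Q/2$, the function $J_0-\mathrm{id}$ is within $O(\kappa e^{2\kappa-\sqrt Q/2})$ of a constant in $C^1$ on each half-line. So $\omega-\tilde\omega+J_0(\tilde\omega)$ approximates $J_0(\omega)$ well enough, and we only need $J_0$ on $[-Q,Q]$.

On that interval we use Newton's method:
$$u_0=0,\qquad u_{j+1}=u_j+\sigma_j/\Phi'(u_j),\qquad \sigma_j=\tilde\omega-\Phi(u_j).$$
By symmetry take $\tilde\omega\ge0$. Concavity of $\Phi$ on $[0,\infty)$ gives $0\le\sigma_{j+1}\le\sigma_j\big(1-\Phi'(u_{j+1})/\Phi'(u_j)\big)$. The product $\sigma_j\Phi'(u_j)$ therefore drops by a factor of at least $4$ at each step, as in Radzik (1992). Taylor's formula also gives $\kappa\sigma_{j+1}\le(\kappa\sigma_j)^2$. So $\kappa\sigma_j\le2^{-2^{j-j_0}}$ for $j\ge j_0$, where $j_0=O(\log\kappa)$.

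The derivatives with respect to $\tilde\omega$ satisfy
$$|u_{j+1}'-1/\Phi'(u_j)|\le\kappa\sigma_j|u_j'|,$$
and hence $|u_{j_0}'|\le e^{O(\log^2\kappa)}$. After $O(\log\kappa)$ steps, $u_j$ therefore has the required $C^1$ accuracy.

To remove the division, put $t=\sqrt{1-1/\kappa}\,\tanh(u/2)$. Then
$$\frac1{\Phi'(u)}=\frac1{\kappa(1-t^2)}=\frac1\kappa\prod_{i\ge1}\big(1+t^{2^i}\big).$$
For any fixed $C_0$, keeping $O(\log\kappa)$ factors leaves a $C^1$ error below $e^{-C_0\kappa}$. The powers $\pi_i=t^{2^i-1}$ satisfy $\pi_{i+1}=\pi_i\pi_it$, and the $i$-th factor acts by $v\mapsto v+\pi_itv$. So only triple products are needed.

By polarization, a triple product is a combination of cubes of linear forms. The admissible expression $3(\tau v-\tanh\tau v)/\tau^3$ approximates $v^3$ in $C^1$, with error $O(\tau^2(1+|v|)^5)$.

The computation has $O(\log^2\kappa)$ operations. Their values, and their first two derivatives near those values, are bounded by $\kappa^{O(1)}$. A $C^1$ perturbation of the operations is therefore amplified by at most $e^{\operatorname{polylog}\kappa}$. The truncation error is negligible for large $C_0$, and $\tau=e^{-\operatorname{polylog}\kappa}$ suffices. We obtain (10) with $M$, $N$ and $\log B$ all polylogarithmic in $\kappa$. $\square$

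## 6. Discussion: One Momentum per Sample

The formula for $\rho$ has a simple interpretation. With its coefficients frozen at their limits, the message-passing iteration behind Lemma 1 reads
$$\alpha_t=g(Ax_t+b\alpha_{t-1}),\qquad x_{t+1}=x_t-\gamma\big(\lambda x_t+A^*(\alpha_t-y)\big).$$
Linearize it at the solution, and write $h=bD/(1+bD)$ for the limiting leverage. The first equation becomes
$$\delta\alpha_t=(1-h)\,DA\,\delta x_t+h\,\delta\alpha_{t-1}.$$
Each sample keeps a moving average of its own gradient, with its own leverage score as momentum. When the curvature is constant, these averages merge into one heavy-ball recursion with momentum $\rho=\beta$. Theorem 3 shows that a shared momentum loses speed in every other case.

Our results concern oracle complexity in exact arithmetic. The methods rely on finite differences and are not proposed as practical solvers. The order of limits also matters. The edge $L$ can be produced by a very small fraction of the samples, notably in logistic regression with small $\lambda$. A problem of moderate size may then be much better conditioned than its limit.

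## 7. Conclusion and Perspectives

For generalized linear models satisfying (A1)–(A3), the optimal average-case rate per round is $\lim\frac1d\sum_ih_i^2$. It coincides with the rate of Polyak momentum exactly for quadratic losses. Every other loss in this class is strictly easier than the quadratic with the same Hessian.

The exact optimal rate with one gradient per iteration remains open. Theorem 2 bounds it below by $\rho$, and Theorem 4 shows that it can be far below $\beta$. We do not know whether a sequential gap also exists when samples outnumber features. Correlated features, and potentials that are not even, are two further directions.

## References

- Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- Bellec, P. C. and Koriyama, T. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv preprint, 2023.
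- Benning, F. and Döring, L. Gradient span algorithms make predictable progress in high dimension. *JMLR*, 2026.
- Biane, P. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
- Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.
- Celentano, M., Montanari, A. and Wu, Y. The estimation error of general first order methods. *COLT*, 2020.
- Cunha, L., Gidel, G., Pedregosa, F., Scieur, D. and Paquette, C. Only tails matter: average-case universality and robustness in the convex regime. *ICML*, 2022.
- Domingo-Enrich, C., Pedregosa, F. and Scieur, D. Average-case acceleration for bilinear games and normal matrices. *ICLR*, 2021.
- Donoho, D. and Montanari, A. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields*, 2016.
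- Goujaud, B., Taylor, A. and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. *Math. Program.*, 2025.
- Lacotte, J. and Pilanci, M. Optimal randomized first-order methods for least-squares problems. *ICML*, 2020.
- Leshno, M., Lin, V. Ya., Pinkus, A. and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- Lions, P.-L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- Montanari, A. and Wu, Y. Statistically optimal first-order algorithms: a proof via orthogonalization. *Information and Inference*, 2024.
- Pedregosa, F. and Scieur, D. Average-case acceleration through spectral density estimation. *ICML*, 2020.
- Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
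- Radzik, T. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
- Scieur, D. and Pedregosa, F. Universal average-case optimality of Polyak momentum. *ICML*, 2020.
- Silverstein, J. W. and Bai, Z. D. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- Stahl, H. and Totik, V. *General Orthogonal Polynomials*. Cambridge University Press, 1992.
- Sur, P. and Candès, E. J. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.
- Yang, G. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.
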